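# Social Learning without Self-Awareness: Convergence to Echo Chambers

Claude

*Autonomous unpublished manuscript*

**Abstract—** In self-aware social learning, agents with possibly different true hypotheses weight their neighbors by the inner product of local beliefs, which are shielded from social influence. We ask what happens when the weights are computed from the very beliefs that they combine. On every connected graph, and for almost every choice of likelihoods, the network almost surely freezes into echo chambers. Each chamber ignores the others and becomes certain of the hypothesis that best fits its own pooled data. We find the exact rates and characterize the outcomes that have positive probability. In particular, all agents learn with probability one if and only if they share one true hypothesis. The results hold for the unmodified inner-product weights with two hypotheses, and for any number of hypotheses when weights below an arbitrarily small cutoff are dropped.

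**Index Terms—** social learning, self-interested agents, state-dependent weights, echo chambers.

## I. Introduction

In *social learning* [1]–[3], agents on a graph test finitely many hypotheses. They alternate a Bayesian update on private data with a pooling of their neighbors' beliefs. Under log-linear pooling with fixed weights, a connected network reaches agreement even if its data come from different hypotheses [3].

Ntemos, Bordignon, Vlaski and Sayed [4] designed *self-aware social learning* (SASL) for agents that seek their own true hypotheses instead. Each agent holds two beliefs. The cooperative belief is pooled, while the local belief uses private data only. Neighbors weight each other in proportion to the inner product of their local beliefs. The weights thus act on the cooperative beliefs without reacting to them, and the analysis reduces to that of their limit.

We ask what the second belief is needed for. Suppose that each agent has one belief, to which the same inner product is applied. This *closed-loop* rule halves memory and communication. It is also a plausible description of people, who seldom know what they would believe had they never talked to anyone.

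The difficulty is that agreement now creates trust, and trust creates agreement. Groups can change their minds, merge and split, and it is not clear that they ever settle. We make three contributions.

1. We prove almost sure convergence, with exact rates, to a *self-confirming* labeling of the graph.
2. We show that a labeling has positive probability exactly when it is self-confirming and could be learned if it were the truth. With strong observations every self-confirming labeling occurs, and with weak ones only consensus does.
3. We conclude that the closed loop errs with positive probability whenever two true hypotheses differ, although SASL is consistent in the same setting.

We assume a no-tie condition that holds for almost all likelihoods. With three or more hypotheses we also need a positive cutoff on the weights, which may be arbitrarily small.

Multiple true hypotheses are also studied in [5], with fixed weights. Results for time-varying weights [6]–[8], including the belief-dependent influences of [8], impose conditions that keep the network connected. Here connectivity is an outcome of the process. The closest models are of *bounded-confidence* type [9]. Kurz and Rambau [10] prove convergence for deterministic agents attracted to a single truth. Liu and Wang [11] study Bayesian updates with bounded-confidence averaging, also under a single truth. We know of no earlier convergence theorem for belief-dependent links driven by streaming data from conflicting truths.

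Two tools are borrowed. The potential in Lemma 1 is that of Hendrickx and Tsitsiklis [12], who treat systems without inputs. Proving almost sure convergence by designing a favorable input sequence follows [13], [14]. Our state space is unbounded, so the steering argument of [14] does not suffice by itself. The term "self-confirming" comes from game theory [15].

### A. Notation

For $v\in\mathbb R^\Theta$ we write $\|v\|=\max v-\min v$. The same quantity for a vector indexed by agents is written $\operatorname{osc}v$. The letter $K$ denotes a positive constant that may change between occurrences. It depends only on the graph, the likelihoods, the cutoff and previously fixed constants.

## II. Problem Formulation

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected undirected graph on $N\ge2$ agents, and let $\Theta$ contain $M\ge2$ hypotheses. Agent $k$ has a fixed true hypothesis $\theta^{(k)}$. At time $t\ge1$ it observes $\zeta_{k,t}\sim L_k(\cdot|\theta^{(k)})$ in a finite set with at least two elements. Observations are independent over time and across agents. Beliefs evolve by

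$$\psi_{k,t}(\theta)\propto L_k(\zeta_{k,t}|\theta)\,\mu_{k,t-1}(\theta),\qquad \mu_{k,t}(\theta)\propto\prod_\ell\psi_{\ell,t}(\theta)^{a_{\ell k,t}}.\tag{1}$$

As in [4], the weights come from symmetric scores $w_{k\ell,t}\in[0,1]$, which vanish unless $k$ and $\ell$ are distinct neighbors:

$$\sigma_{k,t}=1+\sum_{\ell}w_{k\ell,t},\qquad a_{kk,t}=\frac1{\sigma_{k,t}},\qquad a_{\ell k,t}=\frac{w_{k\ell,t}}{\sigma_{k,t}}\quad(\ell\ne k).\tag{2}$$

**Assumption 1 (Full support).** The prior beliefs are positive, and all likelihood values are at least $\alpha>0$.

We denote by $\Lambda$ the largest log-likelihood ratio $\log[L_k(\zeta|\theta)/L_k(\zeta|\theta')]$.

## III. Closed-Loop Combination Weights

SASL scores an edge by the inner product of the two local beliefs. We replace them by the messages $\psi$:

$$o_{k\ell,t}=\sum_\theta\psi_{k,t}(\theta)\psi_{\ell,t}(\theta),\qquad w_{k\ell,t}=o_{k\ell,t}\,\mathbb I\{o_{k\ell,t}\ge\epsilon\}.\tag{3}$$

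We call $o_{k\ell,t}$ the *overlap*, and call the edge *active* if $w_{k\ell,t}>0$.

**Assumption 2 (Cutoff).** Either $\epsilon\in(0,1)$, or $\epsilon=0$ and $M=2$.

A cutoff below $1/M^2$ would not change the limiting weights of SASL, whose overlaps tend to $0$ or to at least $1/M^2$ [4, Theorem 1].

A *labeling* is a map $c:\mathcal N\to\Theta$. Its *clusters* are the maximal connected sets $C$ on which it has a constant value $c_C$. For a connected set $C$, let $p_C$ be the probability vector with $p_C(k)\propto1+\deg_C(k)$, where $\deg_C$ counts neighbors inside $C$. This is the Perron vector of uniform averaging on $C$. Set

$$D_C(\theta)=\sum_{k\in C}p_C(k)\,D_{KL}\big(L_k(\theta^{(k)})\,\|\,L_k(\theta)\big).$$

**Definition 1 (Self-confirming labeling).** A labeling is self-confirming if $c_C$ minimizes $D_C$ for each of its clusters $C$.

**Assumption 3 (No ties).** For every assignment of true hypotheses and every connected set $C$, the $M$ values $D_C(\theta)$ are distinct.

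Each tie is the zero set of a nonzero analytic function of the likelihoods, so Assumption 3 holds for Lebesgue-almost all likelihoods. It excludes observationally equivalent hypotheses. Hence SASL with uniform priors leads every agent to its truth [4, Corollary 1], and any failure below is caused by closing the loop.

### A. Behavior of the Closed-Loop Weights

Let $x_{k,t}$, $y_{k,t}$ and $\xi_{k,t}$ be the logarithms of $\mu_{k,t}$, $\psi_{k,t}$ and $L_k(\zeta_{k,t}|\cdot)$, modulo additive constants. Then

$$y_{k,t}=x_{k,t-1}+\xi_{k,t},\qquad x_{k,t}=\sum_\ell a_{\ell k,t}\,y_{\ell,t},\qquad\|\xi_{k,t}\|\le\Lambda .$$

The *state* $x_t=(x_{k,t})_k$ is a Markov chain. It is *$(c,r)$-confident* if $x_k(c_k)-x_k(\theta)\ge r$ for all $k$ and all $\theta\ne c_k$. These differences are its *margins*.

The *flux* on an edge is $w_{k\ell,t}\|y_{k,t}-y_{\ell,t}\|$, and $\Phi_t$ is its sum over the edges. Let $\Delta(x)$ be the largest $\|x_k-x_\ell\|$ between agents in the same connected component of the graph.

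**Lemma 1 (Bounded average flux).** On any spanning subgraph of $\mathcal G$, for every initial state and all observations,

$$\sum_{t=1}^n\Phi_t\le K\big(n+\Delta(x_0)\big).$$

*Proof.* See Appendix A. ∎

## IV. Analysis of the Algorithm

Assumptions 1–3 are in force from now on.

**Theorem 1 (Convergence to echo chambers).** Almost surely there is a self-confirming labeling $c^\infty$ such that, for each of its clusters $C$, each $k\in C$ and each $\theta$,

$$\lim_{t\to\infty}\frac1t\log\mu_{k,t}(\theta)=-\big(D_C(\theta)-D_C(c^\infty_C)\big).\tag{4}$$

In particular $\mu_{k,t}(c_k^\infty)\to1$, and the weights between different clusters vanish.

*Proof.* See Appendix B for $\epsilon>0$ and Appendix C for $\epsilon=0$. ∎

The idea is that confident clusters change their minds one at a time, and do so without splitting with probability bounded below. Only finitely many such changes can occur in succession. Lemma 1 then shows that the network cannot keep avoiding confident states.

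The limit may be random. Call a labeling $c$ *learnable* if $\mathbb P(c^\infty=c)>0$ when the true hypotheses are $\theta^{(k)}=c_k$. This property does not depend on the actual true hypotheses.

**Theorem 2 (Possible outcomes).** Fix any true hypotheses and a labeling $c$.

1. Suppose that $c$ is self-confirming and the initial state is $(c,r)$-confident, with $\max_k\|x_{k,0}\|\le r^2$ and $r$ large. Then $\mathbb P(c^\infty=c)\ge1-Kr^{-1/6}$.
2. For any priors, $\mathbb P(c^\infty=c)>0$ if and only if $c$ is self-confirming and learnable.

*Proof.* See Appendix D. ∎

**Proposition 1 (Strong and weak observations).** Let the priors be uniform.

1. Suppose that for each $k$ and $\theta$, some observation has log-likelihood ratio at least $\Lambda_1$ for $\theta$ against every other hypothesis. If $\Lambda_1\ge2$ and $\Lambda_1e^{\Lambda_1}\ge8N\Lambda$, every labeling is learnable.
2. If $\epsilon<1/M$ and $\Lambda$ is below a positive threshold depending only on $N,M,\epsilon$, only constant labelings are learnable.

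*Proof.* See Appendix E. ∎

In the first case the possible limits are exactly the self-confirming labelings. In the second, all agents converge to the minimizer of $D_{\mathcal N}$, as they would with fixed uniform weights.

**Corollary 1 (Globally consistent learning).** All agents learn their true hypotheses with probability one if and only if these hypotheses coincide.

*Proof.* A common true hypothesis minimizes every $D_C$, so the true labeling is the only self-confirming one. Theorem 1 gives consistency, and also shows that constant labelings are learnable. If the true hypotheses differ, the constant labeling at the minimizer of $D_{\mathcal N}$ is wrong, self-confirming and learnable. It has positive probability by Theorem 2. ∎

*Example 1 (Exponentially many outcomes).* Take a star with $M=2$. The hub has truth $\theta_2$ and the leaves have truth $\theta_1$. Let $d_k$ be the divergence from agent $k$'s true likelihood to its false one, and suppose that $d_{\rm hub}>2d_k$ for every leaf. In a cluster made of the hub and $j$ leaves, $p_C\propto(1+j,2,\dots,2)$, so the cluster prefers $\theta_2$. An isolated leaf prefers $\theta_1$. The self-confirming labelings are therefore those that give the hub $\theta_2$. Under part 1 of Proposition 1, all $2^{N-1}$ of them occur with positive probability, and only one is correct.

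## V. Conclusions

Without local beliefs, inner-product weights still lead to convergence. The limit, however, need only be consistent with the groups that the process has itself created. The local belief of [4] is what selects the true labeling among the self-confirming ones. Two cases remain open: three or more hypotheses with no cutoff, and likelihoods with ties, including observational equivalence.

## Appendix A: Proof of Lemma 1

Fix a connected component and one pooling step, with row-stochastic matrix $P$. For a vector $z$ with sorted entries $z_{(1)}\ge z_{(2)}\ge\cdots$, let

$$V(z)=\sum_j\nu^jz_{(j)},\qquad\nu=\frac1{2+2N^3}.$$

As a maximum of linear forms, $V$ is subadditive and positively homogeneous.

Let $S$ be a set of $j$ agents and $W\le N^2$ the total score of the edges leaving it. Put $v=P\mathbf 1_S$ and $d=j-\sum_{i\le j}v_{(i)}$. If the $j$ largest entries of $v$ are those of $S$, then $d\ge W/N$. Otherwise one of them belongs to some $k\notin S$, and $d\ge a_{kk}\ge1/N$. In both cases $W\le N^3d$. The entries of $v$ sum to at most $j+W$, so those outside the largest $j$ sum to at most $(1+N^3)d$. Hence

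$$V(P\mathbf 1_S)-V(\mathbf 1_S)\le-\nu^jd+\nu^{j+1}(1+N^3)d\le-W/K.$$

Any $z$ is a constant plus $\sum_j(z_{(j)}-z_{(j+1)})\mathbf 1_{S_j}$, where $S_j$ indexes its $j$ largest entries. The function $V$ is additive on this decomposition, so subadditivity gives

$$V(Pz)\le V(z)-\frac1K\sum_{\{k,\ell\}}w_{k\ell}|z_k-z_\ell|.$$

Apply this to the log-ratios of a fixed pair of hypotheses, shifted so that they start in $[-\Delta(x_0),\Delta(x_0)]$. Each round of observations raises $V$ by at most $\Lambda$, and $|V|\le\Delta(x_0)+\Lambda t$ at time $t$. Summing over time, pairs and components proves the lemma. ∎

## Appendix B: Proof of Theorem 1 for $\epsilon>0$

### A. Preliminaries

This subsection also applies to $\epsilon=0$. Let $W_n$ be a sum of $n$ i.i.d. centered variables bounded by $b$. Hoeffding's inequality gives $\mathbb P(|W_n|\ge u)\le2e^{-u^2/(2nb^2)}$. If the variance is positive, the Berry–Esseen theorem gives $\mathbb P(W_n\in I)\le K(1+|I|)/\sqrt n$ for every interval $I$.

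By Assumption 3, each agent's likelihoods are distinct. So there is $\gamma>0$ such that, for all $k$ and $\theta\ne\theta'$, some observation has $\xi_k(\theta)-\xi_k(\theta')\ge\gamma$. To *push* a log-ratio is to prescribe such observations. Any prescription for $n$ steps has probability at least $\alpha^{Nn}$.

Fix a labeling $c$. A *front* is a pair $f=(C,\theta)$, where $C$ is a cluster and $\theta\ne c_C$. Its margins $u_{k,t}=x_{k,t}(c_C)-x_{k,t}(\theta)$, $k\in C$, satisfy

$$u_t=Q_t(u_{t-1}+\eta_t)+e_t.\tag{5}$$

Here $\eta_{k,t}=\xi_{k,t}(c_C)-\xi_{k,t}(\theta)$, and $Q_t$ is the row-stochastic matrix on $C$ with off-diagonal entries $[Q_t]_{k\ell}=a_{\ell k,t}$. With $z_\ell=y_{\ell,t}(c_C)-y_{\ell,t}(\theta)$, the *leak* is $e_{k,t}=\sum_{\ell\notin C}a_{\ell k,t}(z_\ell-z_k)$. Its size is at most the flux on the edges leaving $C$.

The random walk $S^f_t=\sum_{i\le t}p_C^{\mathsf T}\eta_i$ has drift $m_f=D_C(\theta)-D_C(c_C)$. Let $m_*>0$ be the least possible value of $|m_f|$.

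In a step taken from a $(c,\rho)$-confident state, overlaps are at least $1-Ke^{-\rho}$ inside clusters and at most $Ke^{-\rho}$ between them. For large $\rho$ this has three consequences.

- $Q_t$ is within $Ke^{-\rho}$ of the uniform averaging matrix $Q_C$, and $p_C^{\mathsf T}Q_C=p_C^{\mathsf T}$.
- The diagonal and edge entries of $Q_t$ are at least $1/(2N)$. A product of $N-1$ or more such matrices has all entries at least $\beta=(2N)^{-N}$.
- The leak is zero if $\epsilon>0$ or if $c$ is constant.

**Lemma 2 (Tracking).** Suppose that the states before time $t$ are $(c,\rho)$-confident with $\rho$ large, and that all leaks up to time $t$ have size at most $\delta\le1$. Then

$$\operatorname{osc}u_t\le(1-\beta)^{\lfloor t/N\rfloor}\operatorname{osc}u_0+K,$$

$$|u_{k,t}-p_C^{\mathsf T}u_0-S_t^f|\le K(1+\operatorname{osc}u_0)(1+te^{-\rho})+\delta t.$$

*Proof.* A product of $N$ matrices $Q_i$ contracts oscillations by the factor $1-\beta$, which gives the first bound. The increment of $p_C^{\mathsf T}u_i-S^f_i$ is

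$$p_C^{\mathsf T}(Q_i-Q_C)(u_{i-1}+\eta_i)+p_C^{\mathsf T}e_i.$$

Since $(Q_i-Q_C)\mathbf 1=0$, its size is at most $Ke^{-\rho}(1+\operatorname{osc}u_{i-1})+\delta$. Summing gives the second bound. ∎

Let $\mathcal F$, the *freezing* event, be that for some labeling the smallest margin divided by $\log t$ tends to infinity. Since $\|x_{k,t}\|=O(t)$, the leaks tend to zero on $\mathcal F$. Lemma 2, started at a late time, and the strong law of large numbers then give $u_{k,t}/t\to m_f$ for every front. The margins are positive and $m_f\ne0$, so $m_f>0$. Thus the labeling is self-confirming and (4) holds.

It remains to prove $\mathbb P(\mathcal F)=1$. Put $h(x)=\mathbb P_x(\mathcal F)$. The event is shift-invariant, so Lévy's zero–one law gives

$$h(x_t)\to0\quad\text{almost surely on }\mathcal F^c.\tag{6}$$

### B. Confident States

Set $\kappa=4^{-N-2}$.

**Lemma 3 (Doubling or isolated crossing).** Suppose that $\epsilon>0$ or that $c$ is constant. Start from a $(c,r)$-confident state with $r$ large, and let $r^\kappa\le\rho\le r^{1/16}$. With probability at least $1-Kr^{-1/6}$, one of the following occurs within $Kr$ steps.

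- **(D)** After at least $r$ steps the state is $(c,2r)$-confident, having been $(c,\rho)$-confident throughout.
- **(X)** One front with negative drift has all its margins within $K$ of $\rho$, and the margins of all other fronts are at least $\rho^2$.

*Proof.* Let $\tau$ be the first time that some margin is at most $\rho$. All estimates concern times up to $\min(\tau,Kr)$, when there is no leak.

*Step 1: tracking.* At time $t_0=\lceil\log^2r\rceil$ all margins are at least $r/2$. Call a front *large* if one of its initial margins exceeds $r^2$, and *small* otherwise. From time $t_0$ on, large fronts have margins at least $\beta r^2-Kr\ge2r$. By Lemma 2, small fronts then have oscillation at most $K$.

Restart the clock at $t_0$, condition on the past, and put $\bar u_f=p_C^{\mathsf T}u_0\ge r/2$. Small fronts satisfy

$$|u_{k,t}-\bar u_f-S^f_t|\le K.\tag{7}$$

*Step 2: the horizon.* For each front, the times with $|\bar u_f+m_ft|<3r$ form an interval of length at most $6r/m_*$. So there is an integer $n\in[r,K_1r]$, with $K_1=3+6NM/m_*$, such that $|\bar u_f+m_fn|\ge3r$ for all small fronts. By Hoeffding's inequality we may assume that $|S^f_t-m_ft|\le r^{0.6}$ for all $f$ and all $t\le n$.

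If $\tau>n$, positivity of the margins forces $\bar u_f+m_fn\ge3r$, and (D) holds at time $n$.

If $\tau\le n$, a front $f$ that reaches $\rho$ at time $\tau$ is small and has $m_f<0$. Its margins are within $K$ of $\rho$. Moreover $|\tau-t_f|\le Kr^{0.6}$, where $t_f=\lfloor\bar u_f/|m_f|\rfloor\ge r/K$.

*Step 3: the crossing is isolated.* For another small front $f'$, consider the centered walk $W_t=m_fS_t^{f'}-m_{f'}S^f_t$. We claim that its variance is positive. If the clusters differ, this follows from independence, since every log-likelihood ratio takes both signs.

If the cluster is the same, then $m_f$, $m_{f'}$ and $m_f-m_{f'}$ are nonzero. The increment of $W$ is therefore a nonzero multiple of $\sum_kp_C(k)Y_k$, where

$$Y_k=\log L_k(\zeta_k|\theta)-\lambda\log L_k(\zeta_k|\theta')-(1-\lambda)\log L_k(\zeta_k|\theta'')$$

for three distinct hypotheses and some $\lambda\in(0,1)$. Zero variance would make each $Y_k$ constant. Hölder's inequality would then give

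$$1=e^{Y_k}\sum_\zeta L_k(\zeta|\theta')^\lambda L_k(\zeta|\theta'')^{1-\lambda}<e^{Y_k}.$$

So every $Y_k$ would be positive, which is impossible for a centered walk. This proves the claim.

Suppose that $f'$ has a margin below $\rho^2$ at time $\tau$. By (7), $W_\tau$ is within $Kr^{1/8}$ of the fixed number $m_{f'}\bar u_f-m_f\bar u_{f'}$. By Hoeffding's inequality we may assume that $|W_t-W_{t_f}|\le r^{1/3}$ whenever $|t-t_f|\le Kr^{0.6}$. Then $W_{t_f}$ lies in a fixed interval of length $Kr^{1/3}$, which has probability at most $Kr^{-1/6}$. A union bound over $f,f'$ gives (X). ∎

We call one application of this lemma a *block*. After (D) we begin a new block with $r$ doubled. The failure probabilities sum to at most $Kr^{-1/6}$. If (D) occurs forever, the margins eventually exceed $t^\kappa/K$, so $\mathcal F$ occurs with labeling $c$.

**Lemma 4 (Freezing from confident states).** There are $R,p>0$ such that $h\ge p$ on every $(c,R)$-confident state, provided that $\epsilon>0$ or $c$ is constant.

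*Proof.* Write $c'\prec c$ if $c'$ has fewer clusters, or has the same clusters and a smaller value of $\sum_CD_C(c'_C)$. We induct along this order. Let $R',p'$ work for all $c'\prec c$, with $R'$ large.

Run blocks from a $(c,R)$-confident state, with $R$ large in terms of $R'$. With probability at least $1/2$ we obtain $\mathcal F$ or (X). Suppose that (X) occurs at the front $f=(C,\theta)$. Relabeling $C$ by $\theta$ gives a labeling $c'\prec c$. Let $C'$ be its cluster containing $C$.

Wait until a margin of $f$ is at most $R'$. The error per step in Lemma 2 is at most $Ke^{-R'}\le m_*/2$. By the law of large numbers, the wait is at most $4\rho/m_*$ steps with probability at least $1/2$. The margins of $f$ then lie in $[0,2R']$, and all others are at least $\rho^2/2$.

Now push every agent toward $\theta$ against $c_C$ for $n=\lceil3R'/\gamma\rceil$ steps. We show by induction that no edge between different clusters of $c'$ is active during these steps.

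As long as this holds, margins outside $C'$ stay above $\rho^2/2-n\Lambda$. Inside $C'$, every log-ratio of $\theta$ against another hypothesis stays above $-2R'-n\Lambda$. All these log-ratios start above $\rho^2/2-2R'$, except those of the agents of $C$ against $c_C$. Since $a_{kk}\ge1/N$, those that start so high stay above $N^{-n}\rho^2/4$.

Thus the agents of $C'\setminus C$ remain concentrated on $\theta$, and those of $C$ on $\{\theta,c_C\}$. An agent outside $C'$ has a label other than $\theta$ if it is adjacent to $C'$, and also other than $c_C$ if it is adjacent to $C$. For large $R$ all the overlaps in question are therefore below $\epsilon$, which completes the induction.

The least log-ratio of $\theta$ against $c_C$ in $C'$ rises by at least $\gamma$ per step and ends at $R'$ or more. The final state is $(c',R')$-confident, so we can take $p=\alpha^{Nn}p'/4$. ∎

### C. Arbitrary States

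**Lemma 5 (Steering).** Let $\epsilon>0$. For each $\delta>0$ there is $\delta'>0$ with the following property for all large $b$. On any spanning subgraph, from any state with $\Delta\le b$, some prescription of at most $\delta b$ steps achieves $|x_k(\theta)-x_k(\theta')|\ge\delta'b$ for all $k$ and all $\theta\ne\theta'$.

*Proof.* We induct on the set of pairs of hypotheses to be separated. The empty set is trivial. Add one pair, with log-ratios $z_k$. Put $b_j=G^j\delta''b$, where $G$ is large and $\delta''$ is small. The constants $K$ below depend on neither.

An *attempt* starts by choosing $j\in\{0,\dots,|\mathcal E|\}$ such that no edge has $\|x_k-x_\ell\|\in(b_j,b_{j+1}]$. This divides the edges into short and long ones. We make a plan for the subgraph of short edges, on which $\Delta\le Nb_j$.

First push $z$ up in each component containing an agent with $z_k\ge0$, and down in the others. After $\lceil(N+1)b_j/\gamma\rceil$ steps, each component has $z\ge b_j$ throughout or $z\le-b_j$ throughout, and $\Delta\le Kb_j$. Next use the induction hypothesis to separate the earlier pairs by a fixed multiple of $b_j$, in at most $b_j/(2\Lambda)$ steps. Since $z$ has one sign on each component, $|z_k|\ge b_j/2$ still holds.

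The plan lasts at most $Kb_j$ steps and moves each agent by at most $Kb_j$. Apply it on the given graph, and declare failure as soon as a long edge is active. The flux at that step is at least $\epsilon(G-K)b_j$. After a failure, start a new attempt.

If the failed attempts take $T$ steps in total, Lemma 1 gives $\epsilon(G-K)T\le K(T+b)$. For large $G$ this forces $T\le\delta b/2$, so some attempt succeeds. It lasts at most $KG^{|\mathcal E|}\delta''b$ steps, which is at most $\delta b/2$ for small $\delta''$. ∎

We now finish the proof for $\epsilon>0$. Fix $s>0$. Choose $b_0$ so that Lemma 5 with $\delta=1$ applies to all $b\ge b_0$ and gives $\delta'b\ge R$. Define

$$n_j=\lceil Nb_j\rceil,\qquad b_{j+1}=2(Nb_j+\Lambda n_j)+\frac{sn_j}{\epsilon\,\alpha^{Nn_j}},\qquad\varphi_j(x)=\frac1{n_j}\,\mathbb E_x\sum_{t=1}^{n_j}\Phi_t.$$

Given $x$, choose $j\le|\mathcal E|$ such that no edge has $\|x_k-x_\ell\|\in(b_j,b_{j+1}]$. Apply the prescription that Lemma 5 provides for the subgraph of short edges.

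If no long edge becomes active, the result is $(c,R)$-confident for some $c$, so $h(x)\ge\alpha^{Nn_j}p$. Otherwise some step has flux at least $sn_j\alpha^{-Nn_j}$, so $\varphi_j(x)\ge s$.

By (6), on $\mathcal F^c$ we eventually have $\sum_{j\le|\mathcal E|}\varphi_j(x_t)\ge s$. On the other hand, Lemma 1 and the Markov property give

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\varphi_j(x_t)\le K,$$

with $K$ independent of $s$ and $j$. Fatou's lemma yields $s\,\mathbb P(\mathcal F^c)\le K(|\mathcal E|+1)$. Letting $s\to\infty$ gives $\mathbb P(\mathcal F)=1$. ∎

## Appendix C: Proof of Theorem 1 for $\epsilon=0$ and $M=2$

Without a cutoff, a tiny weight can multiply a huge log-belief, so even a confident cluster can leak. We show that a harmful leak produces a very large flux, which Lemma 1 makes rare.

Identify $x_k$ and $y_k$ with scalar log-ratios. Each cluster has one front, with margins $u_k=|x_k|$. From (3), every edge has $w_{k\ell}\ge\frac14e^{-|y_k|}$, and

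$$w_{k\ell}\ge\tfrac12\ \text{ if }y_ky_\ell\ge0,\qquad w_{k\ell}\le2e^{-\min(|y_k|,|y_\ell|)}\ \text{ if }y_ky_\ell<0.\tag{8}$$

While all signs are unchanged, the leaks in (5) are nonpositive and the bound $\beta$ on products of the $Q_t$ holds. Let $H_C$ be the largest $|x_\ell|$ among the outside neighbors of a cluster $C$.

Put $q_0=2$, $q_{j+1}=(q_j+1)/\kappa$ and $q=3(q_N+1)$. For a block with parameter $r$, a *surge* is a step with $\Phi_t>r^q$. Let $\Gamma=r^{q+2}$.

Each pathwise estimate below covers at most $Kr$ steps, and assumes that no surge occurs in these steps or the next one. In particular, each $x_k$ moves by $o(\Gamma)$.

### A. Two Pathwise Estimates

**Lemma 6 (Margins fall slowly).** Suppose that $y_{k,t}$ and $y_{\ell,t}$ have opposite signs and magnitudes at least $\log^2r$, and that their edge has flux above $1$. Then $k$ keeps its sign and

$$|x_{k,t}|\ge\min(|y_{k,t}|,2\Gamma)-K\log r.$$

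*Proof.* Let $m\le H$ be the two magnitudes. By (8), $H>e^m/4$, which exceeds any fixed power of $r$. The stronger endpoint therefore keeps its sign and a magnitude of at least $H/2\ge2\Gamma$ through step $t+1$.

Suppose that $k$ is the weaker endpoint. A change of sign would cause a surge at step $t+1$. With its sign kept, the flux at that step is at least $He^{-|y_{k,t+1}|}/8$. This is at most $r^q$, so $|y_{k,t+1}|\ge m-K\log r$. ∎

Together with (5), this gives the following *floor bound*. Suppose that the agents of a cluster $C$ have $|y_k|\ge\log^2r$, with the sign of $C$. Suppose also that each edge leaving $C$ either has flux at most $\log r$, or ends at an agent of opposite sign and magnitude at least $\log^2r$. Then $\min(\min_Cu,2\Gamma)$ falls by at most $K\log r$ in that step.

**Lemma 7 (Descent).** Let $J$ be a constant and suppose that $\max_Cu_0\le\log H+J$. A prescription whose length depends only on $J$ and the model ensures

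$$\max_Cu_t\le\log H+K-t/N$$

for as long as all signs are unchanged and a given outside neighbor $\ell$ of $C$ has $|y_\ell|\ge H/2$.

*Proof.* Push the margins of $C$ down until $\max_Cu\le\log H-J'$, with $J'$ a large constant. Whenever this inequality holds, the next leak at a neighbor of $\ell$ in $C$ is at most $-e^{J'-\Lambda}/(8N)$. Hence

$$\max_Cu_{t+N}\le\max_Cu_t+N\Lambda-\beta e^{J'-\Lambda}/(8N)\le\max_Cu_t-1.\qquad∎$$

Fix a large constant $J$, chosen in the next proof. Let **(E)** denote reaching a $(c,\rho)$-confident state in which some cluster has

$$H_C\ge\Gamma\quad\text{and}\quad\max_Cu\le\log H_C+J.$$

After (E), a surge follows within $\log^2r+3$ steps with probability at least some constant $p_0>0$. Indeed, without a surge the floor bound preserves all signs for this long. The prescription of Lemma 7 then forces a flux of at least $e^{(\log^2r)/K}>r^q$.

### B. Blocks and Crossings

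**Lemma 8 (Blocks without a cutoff).** Let $c$ be nonconstant. For some $\rho\in[r^\kappa,r^{1/16}]$ determined by the initial state, Lemma 3 holds with two further outcomes: a surge, and (E). In outcome (X), the crossing cluster has $\log H_C\le\rho/2+1$, and each cluster has oscillation at most $K$ or all margins at least $\Gamma$.

*Proof.* The $N+1$ intervals $[\rho/2,2\rho^2]$ with $\rho=r^{4^{-j}}$, $2\le j\le N+2$, are disjoint. Choose one that contains no initial value of $\log H_C$. Define $\tau$ and $t_0$ as in Lemma 3, and assume that neither a surge nor (E) occurs. By the floor bound, all margins are at least $r/2$ up to time $t_0$. There are three kinds of cluster.

*(a) Some initial margin exceeds $2\Gamma$.* Since step 1 is not a surge, the initial oscillation is at most $Kr^q$. All margins thus stay above $\Gamma$, and the cluster plays the role of a large front. In the other two cases the margins stay below $3\Gamma$.

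*(b) Initially $\log H_C<\rho/2$.* The leak is at most $K(e^{\rho/2}+\Gamma)e^{-\rho}\le r^{-2}$. From $t_0$ on, the oscillation is at most $K$ and (7) holds.

*(c) Initially $\lambda:=\log H_C>2\rho^2$.* Here $\log H_C$ stays within $1$ of $\lambda$. Put

$$U_t=\max_Cu_t-\lambda,\qquad O_t=\operatorname{osc}u_t,\qquad Z_t=\min(U_t,2O_t).$$

Since (E) does not occur, $U_t>J-1$ for $t<\tau$. The constants $K$ in this case do not depend on $J$. By (8), treating stronger and weaker outside neighbors separately,

$$\min_Cu_t\ge\lambda+a\quad\Longrightarrow\quad|e_{k,t+1}|\le Ke^{-a}+K\Gamma e^{-\rho}.\tag{9}$$

If $U_t\le2O_t$, nonpositivity of the leak gives $U_{t+N}\le U_t-\beta O_t+N\Lambda$.

If $U_t>2O_t$, then $\min_Cu_t\ge\lambda+(J-1)/2$. For large $J$, (9) keeps the leak below $1$ for $N$ steps, so $O_{t+N}\le(1-\beta)O_t+K$.

In both cases $Z_{t+N}\le(1-\beta/2)Z_t+K$. Hence $Z_t\le K$ for $t_0\le t<\tau$, and for large $J$ this forces $O_t\le K$. The margins are then at least $\lambda+J-K\ge2\rho^2$. By (9), we can choose $J$ so that the leak is at most $1/(20K_1)$. Such a cluster stays above $\rho^2$ through time $\tau$. By Lemma 2 it satisfies (7) with error $r/10$ in place of $K$.

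Step 2 of Lemma 3 tolerates this error when $\tau>n$. When $\tau\le n$, only clusters of kind (b) can have a margin below $\rho^2$, and Steps 2 and 3 apply to them unchanged. ∎

**Lemma 9 (Complete absorption).** After outcome (X) of Lemma 8, the following happens within $r$ steps with probability at least a constant $p_1>0$. Either a surge occurs, or the state becomes $(c',\rho)$-confident for a labeling $c'$ with fewer clusters.

*Proof.* Assume that no surge occurs. By symmetry, let the crossing cluster $C$ be negative. Let $H$ be the current value of $H_C$, so that $\rho^2\le H\le e^{\rho/2+1}$. Define the *lift* of $k\in C$ as $g_k=x_k+\log H$, and write $\log_j$ for the $j$-fold iterated logarithm.

Consider at most $K\rho$ steps during which all lifts are at most $\log_3r$. By induction on the step, $C$ stays negative and every other $x_\ell$ changes only by a factor $1+o(1)$. Indeed, an edge leaving $C$ at $k$ has flux at most $Ke^{g_k}\le\log r$. Clusters above $\Gamma$ move by $o(\Gamma)$. The others start with oscillation at most $K$, and move by at most $K\rho\log r=o(\rho^2)$, by the floor bound and the sign of the leak.

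*Stage 1: approach.* While all lifts are below $-J_1$, with $J_1$ a large constant, the leak in $C$ has size at most $\min(1,m_*/4)$. The drift is negative. By Lemma 2, with probability at least $1/2$, either a surge occurs or some lift exceeds $-J_1$ within $K\rho$ steps. The oscillation is bounded, so all lifts then lie in $[-K,K]$.

*Stage 2: all lifts become large.* Apply the prescription of Lemma 7, whose probability is bounded below. After $t$ more steps all lifts are at least $t/N-K$. So the largest lift reaches $\omega=\log_{2N+3}r$ within $K\omega$ steps.

If all lifts are at most a large number $g$, one step later they are at most $g+\Lambda+Ke^g\le\exp(\exp g)$. They therefore stay at most $\log_3r$ in the step that first reaches $\omega$ and in the next $N-1$ steps. The leak only raises lifts, so after these steps every lift is at least $\beta\omega-K$.

*Stage 3: invasion.* Consider the next $N(4N+7)$ steps. We claim that all lifts stay above $\beta\omega/2$, and that each agent outside $C$ keeps its sign and a fraction $1/K$ of its magnitude.

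We argue by induction on the step. The lifts stay high because all outside neighbors of $C$ are positive. An agent $k\notin C$ that starts above $\Gamma$ moves by $o(\Gamma)$. For any other $k\notin C$, either Lemma 6 applies, or its opposite neighbors outside $C$ cost it at most $N$ in total. It has neighbors in $C$ only if it is positive, and their values are at least $-\log H\ge-\rho$. In this second case its new margin is at least $|y_k|/N-\rho-N$. Since $|y_k|\ge\rho^2/K$, the claim follows.

Now let $k\in C$ have a neighbor $\ell$ with $y_\ell\ge H/K$. The new lift of $k$ is an average of nonnegative numbers $y_j+\log H$. It is therefore at least

$$a_{\ell k}\,y_\ell\ge\min(H,e^{g_k})/K.$$

For large $r$, two such steps take a lift of at least $\frac\beta2\log_jr$ to at least $\min(\log_{j-1}r,H/K)$. Since $\log H\le r$, after $4N+7$ steps we have $x_k\ge H/K$. This persists for the rest of the stage, with a larger $K$, because $a_{kk}\ge1/N$.

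Start from the neighbor that defines $H$ and repeat this along paths in $C$. At the end of the stage all of $C$ is positive, and all magnitudes are at least $\rho^2/K\ge\rho$. Thus $C$ has merged with its neighboring clusters. ∎

### C. Completion of the Proof

Let $v_s(x)=\mathbb P_x\big(\Phi_t>(s+t)^3\text{ for some }t\ge1\big)$. We claim that there is $p_2>0$ such that, for all large $s$,

$$h(x)+v_s(x)\ge p_2\quad\text{whenever }\min_k|x_k|\ge s.\tag{10}$$

Run blocks starting with $r=s$. Double $r$ after (D), and replace it by $r^\kappa$ after an absorption. There are fewer than $N$ absorptions, so $r$ stays large. After $j$ of them, induction gives $s+t\le r^{q_j}$ at the start of each block, and $s+t\le r^{q_j+1}$ during the block and its sequel. Every surge therefore satisfies $\Phi_t>(s+t)^3$.

Each run of blocks leads to freezing, a surge or an absorption with probability at least $\frac12\min(p_0,p_1)$. If a constant labeling is reached, Lemma 4 applies. This proves (10).

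Pushing all agents upward and using Lemma 4 shows that $h$ is bounded below on bounded sets. By (6), $\max_k|x_{k,t}|\to\infty$ on $\mathcal F^c$.

If an edge has flux at most $F$ and $|y_k|\le b$, then $|y_\ell|\le b+4Fe^b$. Since $\mathcal G$ is connected, it follows that $v_s(x)=1$ whenever $\min_k|x_k|<s$ and $\max_k|x_k|$ is large enough in terms of $s$. Together with (6) and (10), this gives $v_s(x_t)\ge p_2/2$ eventually on $\mathcal F^c$.

Finally, Markov's inequality and Lemma 1 give, for large $T$,

$$\frac1T\sum_{t<T}\mathbb E\,v_s(x_t)\le\sum_{j\ge1}\frac{1}{(s+j)^3}\cdot\frac1T\sum_{t<T}\mathbb E\,\Phi_{t+j}\le\sum_{j\ge1}\frac{K(2+j)}{(s+j)^3}\le\frac Ks.$$

By Fatou's lemma, $\mathbb P(\mathcal F^c)\le K/(p_2s)$. Letting $s\to\infty$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

For part 1, run the blocks of Lemma 3 or Lemma 8. All drifts are positive, so (X) is impossible. The bound $\max_k\|x_k\|\le r^2$ passes from each block to the next, because $r^2+Kr\le(2r)^2$. It also excludes surges and (E). So (D) occurs forever with probability at least $1-Kr^{-1/6}$.

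For part 2, suppose that $\mathbb P(c^\infty=c)>0$ under some assignment of true hypotheses. By (4), there is an observation sequence along which all margins for $c$ grow linearly. Since $\|x_{k,t}\|=O(t)$, a finite prefix of it leads to a state as in part 1, with $r$ as large as we wish. The state depends only on the priors and the observations, and the prefix has positive probability under every assignment.

By part 1, $c$ therefore has positive probability under every assignment for which it is self-confirming. Every $c$ is self-confirming for the assignment $\theta^{(k)}=c_k$. Together with Theorem 1, this proves both directions. ∎

## Appendix E: Proof of Proposition 1

For part 1, repeatedly give each agent $k$ the observation that favors $c_k$. We show by induction that the state at time $t$ is $(c,t\Lambda_1/2)$-confident. The next observation raises the margins to at least $t\Lambda_1/2+\Lambda_1$. Overlaps between different clusters are then at most $2e^{-t\Lambda_1/2-\Lambda_1}$. Also $\|y_{k,t+1}\|\le\Lambda(t+1)$. Each leak thus has size at most

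$$4N\Lambda(t+1)e^{-t\Lambda_1/2-\Lambda_1}\le4N\Lambda e^{-\Lambda_1}\le\Lambda_1/2,$$

which completes the induction. For large $t$, part 1 of Theorem 2 shows that $c$ is learnable.

For part 2, fix $b>0$ with $e^{-b}/M\ge\epsilon$. If $\|y_k-y_\ell\|\le b$, then $\psi_\ell\ge e^{-b}\psi_k$, so the overlap is at least $e^{-b}/M$. While this holds on all edges,

$$\Delta(x_{t+N})\le(1-\beta')\Delta(x_t)+2N\Lambda,\qquad\beta'=\Big(\frac{e^{-b}}{MN}\Big)^N.$$

Since $\Delta(x_0)=0$, the next differences $\|y_k-y_\ell\|$ are at most $2\Lambda(N/\beta'+N+1)$. For small $\Lambda$ this is at most $b$, so the condition holds forever. The agents' log-beliefs then stay a bounded distance apart, and $c^\infty$ is constant under every assignment. ∎
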